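# Sequential Sensor Selection and Access Decision without Ground Truth: Minimax Regret with Uncalibrated Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—In each of $T$ slots, a controller polls $M$ of $N$ sensors and decides whether a licensed channel is busy. The channel states are i.i.d. with known busy probability $\theta$ and are never revealed. The sensors have independent Gaussian noise, and their noise floors, variances and nonnegative signal levels are fixed but unknown. For $M\le N/2$ and every $T$, we determine the minimax regret up to logarithmic factors, with constants depending on $\theta$ and the reward weight. If one decision is preferable a priori and $\theta\ne1/2$, the regret is $\sqrt{NT}+\min\{NM,N^2/M^2\}$, capped at $T$. For $\theta=1/2$, $NM^2$ replaces $NM$. The term $\sqrt{NT}$ is necessary even with ground truth and calibrated sensors. If the two decisions are tied a priori, the regret for long horizons grows as $T^{5/6}$ when $\theta\neq1/2$ and as $T^{7/8}$ when $\theta=1/2$.

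**Index Terms**—Cognitive radio, cooperative sensing, noise uncertainty, multi-armed bandits, minimax regret

## I. INTRODUCTION

A network of secondary users (SUs) can share a radar band only if it detects the primary user (PU) reliably. Battery and control channel limits allow only some SUs to report in each slot, and shadowing makes it impossible to tell in advance which of them hear the PU well. The controller must therefore learn whom to poll and how to combine the reports while it operates.

Lee and Ekici [1] cast this task as a multi-armed bandit (MAB) problem. For one sensor per slot, they give a regret bound of order $T^{2/3+\epsilon}$. They also note that treating each set of sensors as an arm creates exponentially many arms. Their controller is told the true channel state after every slot, and it knows the distribution of the noise.

Neither kind of information is easy to obtain. A radar need not report its activity, and noise uncertainty is a basic obstacle to energy detection [2]. Either one alone would let the controller estimate a signal level as a difference of two means. When both are missing, a strong sensor and a useless one can have the same mean and variance, and no decision is ever confirmed. We call this the *blind* problem and ask how much regret blindness costs.

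The difficulty is clearest when $M\le\sqrt N$ useful sensors are hidden among the $N$, each having correlation about $M^{-1/2}$ with the channel state. They are informative together but weak individually. A random poll contains one of them with probability about $M^2/N$, and recognizing it by its skewness takes $M^3$ slots. A poll contains two with probability about $M^4/N^2$, and recognizing their correlation takes $M^2$ slots. This suggests that the first useful sensor costs $\min\{NM,N^2/M^2\}$ slots. We show that this cost is unavoidable, and that the remaining sensors can then be found in about $N$ slots.

The paper makes three contributions, all for the independent Gaussian model of Section II.

- We give an acquisition algorithm that builds a substitute for the missing ground truth. It finds a small seed of useful sensors and repeatedly uses the current set to find one twice as large.
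- We combine it with a selection and access rule. If one decision is preferable a priori, the regret is $\tilde O(\sqrt{NT}+\min\{NM^{p-2},N^2/M^2\})$, where $p=3$ for $\theta\ne1/2$ and $p=4$ for $\theta=1/2$. This extends to unknown $\theta$ in a known interval on which the preferred decision does not change. If the decisions are tied, the regret for long horizons is $\tilde O((N/M)^{1/(2p)}T^{1-1/(2p)})$.
- For $M\le N/2$, we prove lower bounds that match the upper bounds in $N$, $M$ and $T$ simultaneously, at every horizon, up to logarithmic factors.

### A. Related Work

*1) Sensing without ground truth:* Covariance detectors avoid the need to know the noise power [3]. Rating conditionally independent observers by their agreement goes back to [4], and the rank-one covariance structure that we use appears in [5], [6]. These methods work on a given data set. Online selection without labels is studied in [7] under an accuracy assumption on the population of observers, and in [8] under a dominance condition on a sensor cascade. We allow any number of the sensors to be useless.

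The use of skewness and kurtosis to resolve a Gaussian mixture is classical [9]. Slow estimation rates under unknown variance, including $n^{-1/8}$, are known [10], [11], as is the difference between symmetric and asymmetric mixtures [12]. Adaptive searches for correlated coordinates appear in [13], [14]. Finding a seed in a subsample and then extending it is used for planted cliques in [15].

*2) Multi-armed bandits:* The $\sqrt{NT}$ lower bound for ordinary bandits is from [16], and our pruning step follows the accept and reject approach of [17]. Recently, $\tilde O(\sqrt{NT})$ regret was obtained for strongly monotone stochastic problems with independent inputs [18]. That result does not apply here, because our readings are coupled through a hidden state on which the reward depends. An initial search cost also arises in nonlinear bandits with observed rewards [19], [20]. To our knowledge, the minimax regret of the blind problem has not been determined before, even for $M=1$.

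Section II states the model and the rates. Section III treats acquisition, and Section IV treats selection and access. Section V proves the lower bounds, and Section VI concludes.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Network model

Let $N,T\ge2$ and $1\le M\le N$. The states $H_t$ are i.i.d. Bernoulli with mean $\theta\in(0,1)$, and $H_t=1$ means busy. Sensor $i$ reads

$$y_i^t=b_i+\mu_iH_t+\sigma_ig_i^t, \tag{1}$$

where the $g_i^t$ are independent standard normal variables, independent of the states. The parameters $b_i\in\mathbb R$, $\mu_i\ge0$ and $\sigma_i>0$ are unknown and otherwise unrestricted.

In slot $t$, the controller chooses a set $S_t$ of $M$ sensors from its past observations, possibly at random. It sees their readings and makes a decision $A_t\in\{0,1\}$. It observes nothing else. If an algorithm asks for fewer than $M$ sensors, the set is padded and the extra readings are ignored.

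Put $v=\theta(1-\theta)$ and $h=(H-\theta)/\sqrt v$. Let $m_i$ and $d_i$ be the mean and standard deviation of $y_i$. Then

$$z_i:=\frac{y_i-m_i}{d_i}=\rho_ih+\sqrt{1-\rho_i^2}\,g_i,\qquad \rho_i\in[0,1). \tag{2}$$

We call $\rho_i$ the *quality* of sensor $i$. We write $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ for the sorted qualities and $\rho_S=(\rho_i)_{i\in S}$. The norm $\|\cdot\|$ is Euclidean.

### B. Reward

We use the weighted reward of [1]. For $w\in(0,1)$,

$$X_t=w\,\mathbb 1(A_t=1,H_t=1)+(1-w)\,\mathbb 1(A_t=0,H_t=0). \tag{3}$$

Let $\pi_1=w\theta$, $\pi_0=(1-w)(1-\theta)$ and $a=\log(\pi_0/\pi_1)$. The reward is *balanced* if $a=0$, that is, if $\theta+w=1$. Counting correct decisions corresponds to $w=1/2$, and is balanced only at $\theta=1/2$. Minimizing the sum of the false alarm and mis-detection probabilities corresponds to $w=1-\theta$, and is always balanced.

Define the deflection $D(S)$ by

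$$D(S)^2=\sum_{i\in S}\frac{\mu_i^2}{\sigma_i^2}=\sum_{i\in S}\frac{\rho_i^2}{v(1-\rho_i^2)}.$$

The likelihood ratio test (LRT) on $S$ earns $V(D(S))$, where

$$V(D)=\pi_1\Phi\Big(\frac D2-\frac aD\Big)+\pi_0\Phi\Big(\frac D2+\frac aD\Big), \tag{4}$$

$$V'(D)=\sqrt{\frac{\pi_0\pi_1}{2\pi}}\exp\Big(-\frac{D^2}8-\frac{a^2}{2D^2}\Big). \tag{5}$$

Hence $M$ sensors of largest quality form an optimal set $S^*$. Put $s=\|\rho_{S^*}\|$ and $V^*=V(D(S^*))$.

The *default rule* ignores the readings and earns $V(0)=\max\{\pi_0,\pi_1\}$. Below, $c$ and $C$ denote positive constants that depend only on $\theta$ and $w$. Since $D(S^*)\le Cs$ for $s\le1/2$, (5) gives

$$V^*-V(0)\le C\min\{s,1\},\qquad V^*-V(0)\le Ce^{-c/s^2}\ \text{ if } a\ne0. \tag{6}$$

### C. Objective

The regret of a policy is

$$R_T=TV^*-\sum_{t=1}^T\mathbb E[X_t]. \tag{7}$$

The minimax regret $R_T^*$ is the infimum, over policies that know $N,M,T,\theta,w$, of the supremum of $R_T$ over the sensor parameters.

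Let $p=3$ if $\theta\ne1/2$ and $p=4$ if $\theta=1/2$. Define

$$\varepsilon_T=\min\Bigg\{1,\ \Big(\frac NT\Big)^{\frac14}+\Big(\frac N{MT}\Big)^{\frac1{2p}}+\min\bigg\{\Big(\frac{NM^{p-2}}T\Big)^{\frac1{2p}},\Big(\frac{N^2}{M^2T}\Big)^{\frac14}\bigg\}\Bigg\}, \tag{8}$$

$$\Psi=\begin{cases}\min\big\{T,\ \sqrt{NT}+\min\{NM^{p-2},N^2/M^2\}\big\},&a\ne0,\\[2pt] T\varepsilon_T,&a=0.\end{cases} \tag{9}$$

Put $\ell=\log(NT)$, and write $A\preceq B$ for $A\le C\ell^CB$. Theorems 2 and 4 will show that

$$c\Psi\le R_T^*\preceq\Psi\qquad\text{for all } M\le N/2 \text{ and } T\ge2.$$

## III. SEQUENTIAL SENSOR SELECTION FOR BLIND ACQUISITION

### A. Definition of Virtual Sensors

A *virtual sensor* is a nonzero combination $f=\sum_i\lambda_iy_i$ with all $\lambda_i\ge0$. It again has the form (2), with a quality $r(f)$. Setting $\lambda_i'=\lambda_id_i$, we have

$$\operatorname{Var}f=\Big(\sum_i\lambda_i'\rho_i\Big)^2+\sum_i\lambda_i'^2(1-\rho_i^2).$$

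This lies between $\|\lambda'\|^2$ and $\|\lambda'\|^2+(\sum_i\lambda_i'\rho_i)^2$. Therefore

$$\frac{e(f)}{\sqrt{1+e(f)^2}}\le r(f)\le e(f),\qquad e(f):=\frac{\sum_i\lambda_i'\rho_i}{\|\lambda'\|}. \tag{10}$$

Let $\mathrm{He}_n$ be the probabilists' Hermite polynomials, and put $\kappa_n=\mathbb E\,\mathrm{He}_n(h)$. Then $\kappa_1=\kappa_2=0$, $\kappa_3=(1-2\theta)/\sqrt v$ and $\kappa_4=\kappa_3^2-2$. Thus $p$ is the first positive index with $\kappa_p\neq0$. If $z$ is the standardized version of $f$, and the supports of $f$ and $f'$ are disjoint, then

$$\mathbb E[\mathrm{He}_n(z)\mid h]=r(f)^n\,\mathrm{He}_n(h),\qquad \operatorname{Corr}(f,f')=r(f)r(f'). \tag{11}$$

A *block* is a run of slots in which the same set is polled.

*Lemma 1 (Estimates from one block):* Let $f,f'$ have disjoint supports and be fixed before a block of $n$ slots in which they are polled. Let $x\ge1$ and $0<\delta\le1$. Each statement below holds with probability at least $1-e^{-x}$.

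(a) If $n\ge Cx/\delta^2$, the sample mean and standard deviation of $f$ have errors at most $\delta\sqrt{\operatorname{Var}f}$. The sample correlation of $f$ and $f'$ is within $\delta$ of $r(f)r(f')$.

(b) If $n\ge Cx^5/\delta^2$, the sample skewness and excess kurtosis of $f$ are within $\delta$ of $\kappa_3r(f)^3$ and $\kappa_4r(f)^4$. They yield an estimate $\hat r\in[0,1]$ with $|\hat r^p-r(f)^p|\le\delta$.

*Proof:* The standardized variables are uniformly sub-Gaussian. Near the true moments, all the normalized statistics are uniformly Lipschitz functions of the empirical moments of these variables.

For moments of order at most two, Bernstein's inequality gives (a). For moments of order at most four, the Marcinkiewicz–Zygmund inequality bounds the $L^{2x}$ norm of the error by $Cx^{5/2}/\sqrt n$, and Markov's inequality applies. Both tools can be found in [21]. To obtain $\hat r^p$, divide the statistic of order $p$ by $\kappa_p$ and clip to $[0,1]$. ∎

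To *estimate within $\delta$* will mean running a fresh block of the length in Lemma 1, with $x=C\ell$ unless stated otherwise. All algorithms are cut off at slot $T$, and statements about them concern the steps completed by then.

### B. ACQUIRE Algorithm

The algorithm seeks an *anchor*, a virtual sensor whose quality is comparable to $\min\{s,1\}$ up to a logarithmic factor. It makes all access decisions by the default rule.

It first obtains estimates $\tilde d_i\in[d_i/2,2d_i]$. For a set $J$, let $f_J=\sum_{i\in J}y_i/\tilde d_i$, and let $\bar\rho(J)$ be the average quality in $J$. By (10),

$$\tfrac15\min\{1,\bar\rho(J)\sqrt{|J|}\}\le r(f_J)\le4\bar\rho(J)\sqrt{|J|}. \tag{12}$$

It then guesses a level $\varepsilon$ for $s$ and a number $k$ of useful sensors. Put $L=1+\lfloor\log_2M\rfloor$ and $c_1=1/64$.

**Algorithm 1** ACQUIRE, with input $\varepsilon_{\min}\in(0,1]$

1. Poll every sensor for $C\ell$ slots to obtain $\tilde d_i$.
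2. For each level $\varepsilon=1,\frac12,\frac14,\dots$ with $\varepsilon\ge\varepsilon_{\min}$, and each $k=1,2,4,\dots$ with $k\le M$:
   - Set $\alpha=\varepsilon/\sqrt{kL}$ and $q=c_1\varepsilon/(20\sqrt L)$.
   - Obtain $J$ from the seed step.
   - While $|J|\le k/4$, apply the growth step.
   - Estimate $r(f_J)^p$ within $q^p$. If the estimate is at least $2q^p$, return $(J,\varepsilon,q)$.
3. Report failure.

A *window* is a uniformly random $M$-subset, drawn independently each time. The seed step has two versions.

**Seed by cumulants.** Use this version if $k\le16$ or $NM^{p-2}\varepsilon^{-2p}\le N^2M^{-2}\varepsilon^{-4}$. Draw $\lceil C\ell\max\{1,N/(kM)\}\rceil$ windows. In each, estimate every $\rho_i^p$ within $\alpha^p/4$. Let $J$ consist of the sensor with the largest estimate.

**Seed by correlations.** Otherwise put $j=\lceil k^2/(16N)\rceil$, and draw $\lceil C\ell\max\{1,N^2/(kM)^2\}\rceil$ windows. In each, estimate $\operatorname{Corr}(f_{J_1},f_{J_2})$ within $j\alpha^2/100$ for all disjoint $j$-subsets $J_1,J_2$, using one block with $x=Cj\ell$. Let $J=J_1\cup J_2$ for the pair with the largest estimate.

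**Growth.** Draw a uniformly random pool of $\min\{N-|J|,\lceil C\ell|J|N/k\rceil\}$ sensors outside $J$. Poll $J$ together with $M-|J|$ pool sensors at a time, and estimate each $\operatorname{Corr}(f_J,y_i)$ within $c_1\alpha^2\sqrt{|J|}/20$. Replace $J$ by the $2|J|$ pool sensors with the largest estimates.

### C. Analysis of ACQUIRE Algorithm

Define

$$\tau_0(\varepsilon)=\frac N{\varepsilon^4}+\frac N{M\varepsilon^{2p}},\qquad \tau(\varepsilon)=\tau_0(\varepsilon)+\min\Big\{\frac{NM^{p-2}}{\varepsilon^{2p}},\frac{N^2}{M^2\varepsilon^4}\Big\}. \tag{13}$$

*Theorem 1 (Acquisition time):* Under (1), level $\varepsilon$ of ACQUIRE takes $\preceq\tau(\varepsilon)$ slots. With probability at least $1-1/T$, both of the following hold.

(i) No level $\varepsilon\le s$ is completed without a return.

(ii) Any returned triple satisfies $|J|\le\max\{1,M/2\}$ and $q\le r(f_J)\le s$.

*Proof:* There are at most $T$ blocks. Each produces $O(N)$ estimates, except in the correlation seed, where the $N^{2j}$ possible pairs are covered by $x=Cj\ell$. By a union bound, all estimates meet their tolerances except with probability $1/(2T)$.

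Call the $k$ best sensors *good*. We show below that each random draw contains enough good sensors, except with probability $(NT)^{-4}$ when $C$ is large. We work on the event that all estimates and draws succeed.

**Choice of $k$.** We have $s^2\le\sum_kk\rho_{(k)}^2$, where the sum is over the $L$ powers of two up to $M$. If $s\ge\varepsilon$, some $k$ therefore has $\rho_{(k)}\ge\alpha$. For this $k$ we show that $\bar\rho(J)\ge c_1\alpha$ throughout. Note that $\alpha\sqrt k\le1$.

**Seed.** Let $X$ be the number of good sensors in a window. It is hypergeometric with mean $\lambda=kM/N$.

Since $\mathbb P(X\ge1)\ge c\min\{1,\lambda\}$, the cumulant seed encounters a good sensor. The sensor it selects has $\rho_i^p\ge\alpha^p/2$, so $\rho_i\ge\alpha/2$.

For the correlation seed, $k\ge32$ and $j\le k/16$. We claim that

$$\mathbb P(X\ge2j)\ge c\min\{1,\lambda^2\}.$$

If $j\ge2$, then $\lambda\ge k^2/N>16$ and $2j\le\lambda/4$. The claim follows from Chebyshev's inequality and $\operatorname{Var}X\le\lambda$.

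If $j=1$, put $Y=X(X-1)$. The factorial moment of $X$ of order $n$ is at most $\lambda^n$, so $\mathbb EY^2\le\lambda^4+4\lambda^3+2\lambda^2$. Also $\mathbb EY\ge\lambda^2/4$. The claim follows from $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$.

Some window thus contains two disjoint good $j$-sets. By (11) and (12), their correlation is at least $j\alpha^2/25$. The selected pair then has true correlation at least $j\alpha^2/50$, so one of its members has quality at least $\alpha\sqrt j/8$. By (12), that member has average quality at least $\alpha/32$. Hence $\bar\rho(J)\ge\alpha/64$.

**Growth.** At least $3k/4$ good sensors lie outside $J$. By the Chernoff bound for sampling without replacement, the pool contains at least $2|J|$ of them.

By (12), $r(f_J)\ge c_1\alpha\sqrt{|J|}/5$. Each product $r(f_J)\rho_i$ is therefore estimated within $r(f_J)\alpha/4$. It follows that every selected sensor has $\rho_i\ge\alpha/2$. This bound does not deteriorate from step to step, because each step compares against good sensors afresh.

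**Return.** The loop always ends with $k/4<|J|\le\max\{1,k/2\}$. For the chosen $k$, (12) gives $r(f_J)\ge c_1\alpha\sqrt k/10=2q$, so the final test passes. This proves (i). Any set that passes has $r(f_J)\ge q$. Also $r(f_J)\le\|\rho_J\|\le s$, by (10) and the Cauchy–Schwarz inequality. This proves (ii).

**Duration.** The cumulant seed takes $\preceq\max\{1,N/(kM)\}k^p\varepsilon^{-2p}$ slots. For $k\le16$ this is $\preceq N/(M\varepsilon^{2p})$. Otherwise the condition for using this seed implies $M^p\le N$. The duration is then $\preceq NM^{p-2}\varepsilon^{-2p}$, which is the minimum in (13).

The correlation seed takes

$$\preceq\max\Big\{1,\frac{N^2}{k^2M^2}\Big\}\frac{k^2}{j\varepsilon^4}\preceq\frac N{\varepsilon^4}+\frac{N^2}{M^2\varepsilon^4}$$

slots. It is used only when the last term is the minimum in (13).

Both seeds have $|J|\ge ck^2/N$. Each growth step therefore takes

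$$\preceq\Big(1+\frac{|J|N}{kM}\Big)\frac{k^2}{|J|\varepsilon^4}\preceq\frac N{\varepsilon^4}$$

slots. The final test takes $\preceq\varepsilon^{-2p}$ slots. There are $L$ values of $k$, and at most $L$ growth steps for each. ∎

*Remark 1 (Cost of growth):* Doubling $J$ doubles the pool that must be examined, but halves the time needed for each candidate. The two effects cancel.

## IV. SEQUENTIAL SENSOR SELECTION WITH A PLUG-IN LIKELIHOOD RATIO TEST

### A. Definition of Accuracy

Suppose that ACQUIRE returns $(J,\varepsilon,q)$. Put

$$u=\frac q{\sqrt M},\qquad B=\frac M{q^4}+\frac1{q^{2p}},$$

so that $NB/M\preceq\tau_0(\varepsilon)$. An estimate $(\hat m_i,\hat d_i,\hat\rho_i)$ with $\hat\rho_i\in[0,1]$ is *$\gamma$-accurate* if

$$\max\Big\{|\hat\rho_i-\rho_i|,\ \frac{|\hat m_i-m_i|}{d_i},\ \frac{|\hat d_i-d_i|}{d_i}\Big\}\le\gamma(\rho_i+u). \tag{14}$$

*Lemma 2 (Measuring a set):* Let $f$ be a given virtual sensor supported in $S$, with $r(f)\ge q/20$, and let $0<\gamma\le1$. One block of $\lceil C\ell^5B/\gamma^2\rceil$ slots on $S$ gives $\gamma$-accurate estimates for all $i\in S$, except with probability $(NT)^{-2}$.

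*Proof:* The block length allows tolerance $\delta=c\gamma\min\{qu,q^p\}$ in Lemma 1. This settles $\hat m_i$ and $\hat d_i$.

Let $f_{-i}$ be $f$ with its $i$th term removed, and let $r$ be its quality. Set $r=0$ if $f_{-i}=0$. The two parts of $f$ have nonnegative covariance, so each has variance at most $\operatorname{Var}f$. Hence $r(f)\le r+\rho_i$.

Estimate both $r$ and $\rho_i$ by Lemma 1(b), taking $\hat r=0$ if $f_{-i}=0$. Whichever has the larger estimate has true value at least $q/80$.

If it is $\rho_i$, output its estimate. The error is at most $\delta/\rho_i^{p-1}\le C\rho_i\delta/q^p$.

If it is $r$, output the sample correlation of $y_i$ and $f_{-i}$ divided by $\hat r$, clipped to $[0,1]$. Here $|\hat r-r|\le\delta/r^{p-1}$ and $\hat r\ge r/2$, so the error is at most

$$\frac{\delta+\rho_i|\hat r-r|}{\hat r}\le C\Big(\frac\delta q+\frac{\rho_i\delta}{q^p}\Big).$$

Both bounds are at most $\gamma(\rho_i+u)$ when $c$ is small. ∎

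### B. REFINE Algorithm

Keeping the first anchor in every poll could cause linear regret, since its sensors may be suboptimal. REFINE uses it for a single scan. After that, each candidate set supplies its own anchor.

Let $\eta=c_2/\ell$ for a sufficiently small constant $c_2$, and let $\gamma_j=2^{-j-1}\eta$.

**Algorithm 2** REFINE

1. **Scan.** Obtain $\gamma_0$-accurate estimates of all sensors, using the default rule for access.
   - If $M\ge2$, cover the sensors by at most $\lceil2N/M\rceil$ sets containing $J$, and apply Lemma 2 with $f_J$.
   - If $M=1$, apply Lemma 1 to each sensor with $\delta=(\gamma_0q)^p$.

   Call the estimated qualities $\tilde\rho_i$. Put $\tilde f_S=\sum_{i\in S}\tilde\rho_iy_i/\tilde d_i$, and let $\tilde S$ hold the $M$ sensors with largest $\tilde\rho_i$.
2. **Early exit.** If some $\tilde\rho_i\ge1-3\eta$, set $f=y_i$. Otherwise, if $\|\tilde\rho_{\tilde S}\|^2\ge1/\eta$, set $f=\tilde f_{\tilde S}$. In either case, estimate the mean of $f$ from $C\ell$ slots. For the rest of the horizon, declare busy exactly when $f$ exceeds that estimate.
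3. **Phases.** If there is no early exit, start with accepted set $F=\emptyset$ and undecided set $U=\{1,\dots,N\}$. Write $M'=M-|F|$. For $j=0,1,\dots$:
   - (a) Compute $\hat\psi_i=\log(\hat\rho_i+u)$, and let $\hat\psi$ be its $M'$th largest value on $U$. Move $i$ from $U$ to $F$ if $\hat\psi_i>\hat\psi+4\gamma_j$. Discard $i$ from $U$ if $\hat\psi_i<\hat\psi-4\gamma_j$. Update $M'$.
   - (b) Cover $U$ by $Q=\lceil|U|/M'\rceil$ subsets $G_1,\dots,G_Q$ of size $M'$. Let $\nu\ge1$ be the least integer with $4^\nu\ge Q$.
   - (c) Measure $F\cup G_1$ at accuracies $\gamma_j/2,\gamma_j/4,\dots,\gamma_j/2^\nu$ in turn.
   - (d) Measure each of $F\cup G_2,\dots,F\cup G_Q$ at accuracy $\gamma_j/2$.

In step 3, a set $S$ is measured by Lemma 2 with anchor $\tilde f_S$. Each sensor keeps its most accurate estimate so far. Access decisions use the LRT for the product model

$$y_i\mid H\sim\mathcal N\big(\hat m_i+\hat d_i\hat\rho_ih,\ \hat d_i^2(1-\hat\rho_i^2)\big).$$

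The complete policy runs ACQUIRE with $\varepsilon_{\min}=\varepsilon_T$ if $a=0$, and with $\varepsilon_{\min}=c_3/\sqrt\ell$ for a small constant $c_3$ if $a\ne0$. If an anchor is returned, it runs REFINE. If ACQUIRE fails or any step is undefined, it uses the default rule from then on.

### C. Regret Analysis

*Theorem 2 (Regret of the blind policy):* For all $\theta,w\in(0,1)$, $1\le M\le N$ and $T\ge2$, and all parameters in (1), the complete policy has $R_T\preceq\Psi$.

*Proof:* The failure events of Theorem 1 and of the estimates in REFINE have total probability $O(1/T)$, so they contribute $O(1)$. We assume that none occurs. The *loss* in a slot is $V^*$ minus the expected reward given the past.

**Acquisition and scan.** If a level $\varepsilon<1$ is reached, Theorem 1(i) gives $s<2\varepsilon$. By (6), each slot at any level $\varepsilon$ loses at most $C\varepsilon$. That level, together with the scan if one follows, costs $\preceq\varepsilon\tau(\varepsilon)$. The initial estimation of the $d_i$ is absorbed by level $1$.

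If ACQUIRE fails, then $s<2\varepsilon_{\min}$. By (6), the remaining regret is $O(T\varepsilon_T)$ if $a=0$, and $O(1)$ if $a\ne0$.

**Anchors from the scan.** Recall that $q\le s$. For $|S|\le M$, (14) gives

$$\|\tilde\rho_S-\rho_S\|\le\gamma_0(s+q)\le\eta s.$$

If $\|\rho_S\|\ge s/2$, then $\langle\tilde\rho_S,\rho_S\rangle/\|\tilde\rho_S\|\ge s/2-2\eta s\ge s/4$. Since $d_i/\tilde d_i\in[1/2,2]$, (10) yields

$$\|\rho_S\|\ge s/2\quad\Longrightarrow\quad e(\tilde f_S)\ge s/16,\quad r(\tilde f_S)\ge q/20. \tag{15}$$

We also have $\big|\|\tilde\rho_{\tilde S}\|-s\big|\le\eta s$ and $\|\rho_{\tilde S}\|\ge s/2$.

**Early exit.** The first exit gives $1-r(f)^2\le8\eta$. The second implies $s^2\ge1/(2\eta)$, so (10) and (15) give $1-r(f)^2\le512\eta$.

The two values of $h$ have opposite signs and are bounded away from zero. The exit rule therefore errs with probability at most $e^{-c/\eta}\le1/T$, and adds $O(\ell)$ regret.

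If neither exit is taken, then $s^2\le2/\eta$, and every $\rho_i$ and every later $\hat\rho_i$ is at most $1-\eta$. In particular, $s\preceq\varepsilon$ whether $\varepsilon=1$ or $\varepsilon<1$. We consider this case from now on.

**Pruning.** Let $\psi_i=\log(\rho_i+u)$ and $\psi=\log(\rho_{(M)}+u)$. We show by induction that the following hold at the start of phase $j$:

- All estimates on $F\cup U$ are $\gamma_j$-accurate.
- Accepted sensors have $\psi_i>\psi$, and discarded sensors have $\psi_i<\psi$.

These statements imply that $1\le M'\le|U|$ and that $\psi$ is the $M'$th largest $\psi_i$ on $U$. By (14), $|\hat\psi_i-\psi_i|\le2\gamma_j$, and hence $|\hat\psi-\psi|\le2\gamma_j$. Step (a) therefore preserves the second statement, and leaves $|\psi_i-\psi|\le8\gamma_j$ on $U$.

Some optimal set has the form $F\cup G^*$ with $G^*\subseteq U$. Since $\rho_{(M)}+u\le2s/\sqrt M$, every $M'$-subset $G\subseteq U$ satisfies

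$$\|\rho_G-\rho_{G^*}\|\le C\gamma_js\sqrt{M'/M} \tag{16}$$

under any matching of the coordinates. For small $c_2$, this gives $\|\rho_{F\cup G}\|\ge s/2$. By (15), Lemma 2 applies to every measurement in the phase. Steps (c) and (d) then complete the induction.

**Loss in one slot.** The map $\rho\mapsto\rho/\sqrt{1-\rho^2}$ has Lipschitz constant $\preceq1$ on $[0,1-\eta]$, and $V'\le C$. By (16), polling $F\cup G$ in place of an optimal set loses $\preceq\gamma_js\sqrt{M'/M}$.

Next consider the test. Let $E_i$ be the left side of (14). Given $H$, the true and estimated laws of $y_i$ are Gaussian with variances between $c\eta d_i^2$ and $Cd_i^2$. Their Kullback–Leibler divergence is thus $\preceq E_i^2$.

By conditional independence and Pinsker's inequality, the true and estimated laws of $(H,y_S)$ are at total variation distance $\preceq(\sum_{i\in S}E_i^2)^{1/2}$. A rule that is optimal for one law loses at most twice this distance under the other. If the current estimates on $F$ are $\gamma'$-accurate, the whole loss is therefore

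$$\preceq s\big(\gamma_j\sqrt{M'/M}+\gamma'\big). \tag{17}$$

**Summation.** A stretch of planned length $n$ occupies at most $\min\{n,T\}\le\sqrt{nT}$ slots. Phase $j$ has planned length $\preceq QB/\gamma_j^2$, and $Q\le2N/M'$. The first term of (17) thus contributes $\preceq s\sqrt{TNB/M}$ in each phase.

In a block of step (c), we can take $\gamma'$ to be twice the accuracy being measured, so the block has length $\preceq B/\gamma'^2$. In step (d), we can take $\gamma'=\gamma_j/2^\nu\le\gamma_j/\sqrt Q$, so the entire step has length $\preceq B/\gamma'^2$. Each of these stretches contributes $\preceq s\sqrt{TB}$ through the second term.

There are $O(\ell)$ phases, with $O(\ell)$ such stretches in each. Step 3 therefore costs $\preceq\varepsilon\sqrt{T\tau_0(\varepsilon)}$. Apart from the cost of a failed acquisition, which was bounded above, the regret is

$$\preceq\max_{\varepsilon_{\min}\le\varepsilon\le1}\ \varepsilon\Big(\tau(\varepsilon)+\sqrt{T\tau_0(\varepsilon)}\Big). \tag{18}$$

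The maximum is attained at $\varepsilon_{\min}$.

If $a=0$ and $\varepsilon_T<1$, then (8) gives $\tau(\varepsilon_T)\le3T$, so (18) is $\preceq T\varepsilon_T$. If $a\neq0$ and $T\ge N$, then $1/\varepsilon_{\min}\preceq1$, so (18) is $\preceq\sqrt{NT}+\min\{NM^{p-2},N^2/M^2\}$. The bound $R_T\le T$ covers the remaining cases and the cap in (9). ∎

*Remark 2 (Computation):* Every step runs in polynomial time except the search over $j$-subsets in the correlation seed. If $M\le4\sqrt N$, then $j=1$, and the whole policy runs in polynomial time.

### D. Unknown PU Activity

*Theorem 3 (Regret with unknown $\theta$):* Suppose that $\theta$ is known only to lie in a compact interval $\Theta\subset(0,1)$ with $1-w\notin\Theta$. Put $p=4$ if $1/2\in\Theta$, and $p=3$ otherwise. Under (1), some policy achieves

$$R_T\preceq\sqrt{NT}+\min\{NM^{p-2},N^2/M^2\},$$

with constants depending only on $\Theta$ and $w$.

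*Proof:* On $\Theta$, the value $a$ has constant sign and is bounded away from zero. The default rule is thus known, and (6) holds uniformly. It remains to replace the quality estimates and the value of $\theta$ in the LRT.

A virtual sensor of quality $r$ has skewness $K_3=\kappa_3r^3$ and excess kurtosis $K_4=(\kappa_3^2-2)r^4$. Hence $2r^4=K_3^2/r^2-K_4$, where the quotient is zero at $r=0$. For two parameter pairs $(r,\theta)$ and $(r',\theta')$ in $[0,1]\times\Theta$ with $r>r'$, this gives

$$2(r^4-r'^4)\le|K_4-K_4'|+\frac{K_3^2-K_3'^2}{r^2}\le|K_4-K_4'|+C|K_3-K_3'|.$$

Choose $(\hat r,\hat\theta)\in[0,1]\times\Theta$ to fit the two sample statistics best. Then Lemma 1(b) holds with exponent $4$, without knowledge of $\theta$.

Use exponent $4$ in the final test of ACQUIRE and throughout REFINE. Because $1/q\preceq1$, this changes block lengths only by logarithmic factors.

If $1/2\in\Theta$, also use exponent $4$ in the cumulant seed. Otherwise select the largest absolute sample skewness, estimated within $c\alpha^3$. In that case $|\kappa_3|$ lies between two positive constants on $\Theta$. The selected sensor has quality at least $c\alpha$, and Theorem 1 holds with a smaller $c_1$.

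Finally, fit $(\hat r,\hat\theta)$ to the anchor in each measurement. At accuracy $\gamma$,

$$|\kappa_3(\hat\theta)-\kappa_3(\theta)|\le C\delta/q^4\le C\gamma.$$

Since $|d\kappa_3/d\theta|=1/(2v^{3/2})$, we get $|\hat\theta-\theta|\le C\gamma$. Use the most accurate such estimate in the LRT, starting from any point of $\Theta$, whose error is $\preceq\gamma_0$. This adds $\preceq(1+s)\gamma'$ to the total variation distance. As $1\preceq s$, (17) and the rest of the proof are unchanged. ∎

## V. PERFORMANCE LIMITS

We now show that the bounds of Section IV cannot be improved beyond logarithmic factors when $M\le N/2$. We first give three lemmas. The first is a standard stopped change of measure.

*Lemma 3 (Sequential change of measure):* Suppose that the one-slot observation laws of two environments satisfy $\chi^2(Q_S\|P_S)\le\xi(S)$ for every $S$. For any policy and any $0<\zeta\le1$, the laws of the full history satisfy

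$$\mathrm{TV}(P,Q)\le2\sqrt\zeta+\zeta^{-1}\mathbb E_P\sum_{t=1}^T\xi(S_t).$$

*Proof:* Let $t_0$ be the first slot with $\sum_{t\le t_0}\xi(S_t)>\zeta$. It is recognized before that slot's readings are drawn. Let $Q'$ follow $Q$ before $t_0$ and follow $P$ from $t_0$ onward.

The likelihood ratio of $Q'$ to $P$ has second moment at most $e^\zeta$, so $\mathrm{TV}(P,Q')\le\sqrt\zeta$. Also,

$$\mathrm{TV}(Q,Q')\le Q'(t_0\le T)\le P(t_0\le T)+\sqrt\zeta.$$

Markov's inequality completes the proof. ∎

For a set $K$ of sensors, let $P^K$ be the environment with all $m_i=0$ and $d_i=1$, and with $\rho_i=\alpha\mathbb 1(i\in K)$.

*Lemma 4 (Information in one blind slot):* There is a constant $\varepsilon_0>0$ such that the following holds. If $X=|S\cap K|$ and $\max\{1,X\}\alpha^2\le\varepsilon_0^2$, then

$$\chi^2(P_S^K\|P_S^\emptyset)\le C\big(X\alpha^{2p}+X(X-1)\alpha^4\big), \tag{19}$$

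$$\chi^2(P_S^{K\cup\{i\}}\|P_S^K)\le C\big(\alpha^{2p}+X\alpha^4\big)\qquad(i\in S\setminus K). \tag{20}$$

*Proof:* Since $h$ is bounded, $\mathrm{He}_n(h)^2\le C^nn!$ for $n\ge1$. The law $P_S^\emptyset$ is standard normal. By (11) and Parseval's identity, the left side of (19) equals

$$\sum_{\mathbf n\ne0}\alpha^{2\sum_in_i}\,\frac{\big(\mathbb E\prod_i\mathrm{He}_{n_i}(h)\big)^2}{\prod_in_i!},$$

where the multi-indices are supported in $S\cap K$.

Those with one nonzero entry contribute at most $CX\alpha^{2p}$, because $\kappa_n=0$ for $1\le n<p$. The others contribute at most

$$\sum_{j\ge2}\binom Xj(C\alpha^2)^j\le CX(X-1)\alpha^4.$$

For (20), let $Z=z_{S\setminus\{i\}}$, which has the same law in both environments. Applying Parseval's identity conditionally on $Z$ shows that the divergence equals

$$\sum_{n\ge1}\frac{\alpha^{2n}}{n!}\,\mathbb E\big(\mathbb E[\mathrm{He}_n(h)\mid Z]\big)^2\le C\alpha^{2p}+C\alpha^2\,\mathbb E\big(\mathbb P(H=1\mid Z)-\theta\big)^2.$$

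The inequality holds because each conditional expectation is affine in the posterior probability, and equals $\kappa_n$ when that probability is $\theta$. By Pinsker's inequality, the last expectation is at most the mutual information $I(H;Z)$. This is at most $CD(S\setminus\{i\})^2\le CX\alpha^2$. ∎

*Lemma 5 (Missed sensors):* Let $M\le N/2$. Make each sensor *strong* independently with probability $M/(4N)$, and *weak* otherwise. Let $K$ be the strong set. Let $\xi_i(S)$ be the one-slot $\chi^2$ divergence caused by changing $i$ from weak to strong, with the other sensors fixed. If

$$\frac1N\sum_i\mathbb E\Big[\sum_{t=1}^T\xi_i(S_t)\ \Big|\ i\notin K\Big]\le c, \tag{21}$$

then for every $t\le T+1$,

$$\mathbb E\big[\min\{|K|,M\}-|S_t\cap K|\big]\ge M/84.$$

If $\xi_i(S)\le\xi\mathbb 1(i\in S)$, the left side of (21) is at most $2\xi TM/N$.

*Proof:* Fix $t$. Let $\beta_0$ and $\beta_1$ be the averages over $i$ of the probability that $i\in S_t$, given that $i$ is weak or strong respectively.

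Each sensor is weak with probability at least $7/8$. The polling budget therefore gives $\beta_0\le8M/(7N)\le4/7$, which also proves the last assertion.

Apply Lemma 3 conditionally on the other sensors, and average. Choosing $\zeta$ and then $c$ small gives $\beta_1\le\beta_0+1/21\le13/21$. Hence $\mathbb E|S_t\cap K|\le\frac{13}{21}\cdot\frac M4$.

On the other hand, $(|K|-M)_+\le(|K|-M/4)^2/(3M)$, and the right side has mean at most $1/12$. Thus $\mathbb E\min\{|K|,M\}\ge\frac23\cdot\frac M4$. Subtracting gives the result. ∎

*Theorem 4 (Minimax lower bound):* Under (1), for all $\theta,w\in(0,1)$, $1\le M\le N/2$ and $T\ge2$, we have $R_T^*\ge c\Psi$. The bound $c\min\{T,\sqrt{NT}\}$ holds even if $b_i$ and $\sigma_i$ are known and $H_t$ is revealed after each slot.

*Proof:* Whatever access rule is used, slot $t$ loses at least $V^*-V(D(S_t))\ge0$. It suffices to establish each term of $\Psi$ separately, with its cap.

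**The term $\sqrt{NT}$.** Take $b_i=0$ and $\sigma_i=1$. In Lemma 5, give weak sensors $\mu_i=M^{-1/2}$ and strong sensors $\mu_i=M^{-1/2}+\delta$, where

$$\delta=cM^{-1/2}\min\{1,\sqrt{N/T}\}.$$

Even with $H_t$ revealed, we can take $\xi=e^{\delta^2}-1\le2\delta^2$, so (21) holds.

Every $M$-set has deflection in $[1,2]$, where $V'\ge c$. Replacing a strong sensor by a weak one lowers $D^2$ by at least $2\delta/\sqrt M$. The average regret is therefore at least $cT\delta\sqrt M\ge c\min\{T,\sqrt{NT}\}$.

**The search terms.** Let $k\in\{1,M\}$, $\varepsilon\le\varepsilon_0$ and $\alpha=\varepsilon/\sqrt k$. Use $P^K$ with $K$ a uniformly random $k$-subset.

Under $P^\emptyset$, the polls are independent of $K$. The mean of the right side of (19) is thus at most

$$C\Big(\frac{kM}N\alpha^{2p}+k(k-1)\frac{M^2}{N^2}\alpha^4\Big).$$

By Lemma 3, the total variation distance between $P^K$ and $P^\emptyset$, averaged over $K$, is at most $1/6$ provided that

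$$T\le\frac{cN}{M\varepsilon^{2p}}\quad(k=1),\qquad T\le c\min\Big\{\frac{NM^{p-2}}{\varepsilon^{2p}},\frac{N^2}{M^2\varepsilon^4}\Big\}\quad(k=M). \tag{22}$$

Under $P^\emptyset$ we have $\mathbb E|S_t\cap K|\le k/2$, so $|S_t\cap K|<3k/4$ with probability at least $1/3$. Under (22), this event has average probability at least $1/6$ in $P^K$. When it occurs, $D(S_t)\le\frac{\sqrt3}2D(S^*)$, and $D(S^*)$ lies between $c\varepsilon$ and $C\varepsilon$.

If $a=0$, (5) gives regret at least $cT\varepsilon$. Taking the largest permitted $\varepsilon$ for each $k$ yields the second and third terms of (8).

If $a\ne0$, take $k=M$ and $\varepsilon=\varepsilon_0$. Apply the argument to the longest initial segment of the horizon that satisfies (22). This gives regret at least $c\min\{T,NM^{p-2},N^2/M^2\}$. If that segment is empty, the required bound is a constant and follows from the first part.

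**The term $N^{1/4}T^{3/4}$ for $a=0$.** Use $P^K$ with the prior of Lemma 5. Take $\alpha=\varepsilon/\sqrt M$ and $\varepsilon=c\min\{1,(N/T)^{1/4}\}$. By (20), we can take $\xi=C\varepsilon^4/M$, so (21) holds.

All deflections are at most $C\varepsilon$. By (5),

$$V^*-V(D(S_t))\ge\frac c\varepsilon\big(D(S^*)^2-D(S_t)^2\big)\ge\frac{c\varepsilon}M\big(\min\{|K|,M\}-|S_t\cap K|\big).$$

Lemma 5 gives regret at least $cT\varepsilon$, which is the first term of (8). ∎

*Remark 3 (Cost of blindness):* Let $a\ne0$ and $M\le N/2$. Up to logarithmic factors, losing both ground truth and calibration adds only the term $\min\{NM^{p-2},N^2/M^2\}$. If $M$ is bounded or $M\ge\sqrt N$, this term is $O(N)$ and does not change the rate at any horizon. It is largest at an intermediate budget. For $\theta\ne1/2$ it reaches $N^{4/3}$ at $M=N^{1/3}$, and for $\theta=1/2$ it reaches $N^{3/2}$ at $M=N^{1/4}$.

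*Remark 4 (Sharpness of Theorem 3):* For $M\le N/2$, Theorem 4 matches Theorem 3, after capping the latter at $T$. Apply it at $\theta=1/2$ if that point lies in $\Theta$, and at any point of $\Theta$ otherwise. Some restriction on $\Theta$ is necessary. If $1-w$ is an interior point and all $\mu_i=0$, the readings cannot reveal the better default decision, and the worst-case regret is linear.

*Remark 5 (Need for sequential selection):* Suppose that the first $T_0$ polls are fixed in advance. Use $P^K$ with the prior of Lemma 5 and $\alpha=\varepsilon_0/\sqrt M$. By (20), the left side of (21) over these slots is at most $CT_0(M/N)(M^{-p}+1/N)$. Unless $T_0\ge c\min\{NM^{p-1},N^2/M\}$, the next poll still misses $M/84$ strong sensors on average. For $M$ near $\sqrt N$, a fixed schedule thus needs order $N^{3/2}$ slots, while ACQUIRE and the scan need $\preceq N$ when $s$ is of constant order.

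## VI. CONCLUSION

For independent Gaussian sensors and $M\le N/2$, we determined the minimax regret of sensor selection and channel access without ground truth or calibration, up to logarithmic factors. When one decision is preferable a priori, the missing information costs only an initial search, and an interval for the PU activity can replace its exact value. When the decisions are tied, arbitrarily weak signals affect the reward, and the exponent of $T$ rises to $5/6$ or $7/8$.

The analysis relies on exact Gaussian noise, fixed parameters and i.i.d. PU activity. Correlated noise, drifting noise floors and Markov activity are not covered. We also leave open the exact logarithmic factors, and whether the optimal rate can be attained in polynomial time when $M$ is much larger than $\sqrt N$.

## REFERENCES

[1] Lee, J. and Ekici, E., "Sequential sensor selection and access decision for spectrum sharing," *IEEE Trans. Aerospace and Electronic Systems*, 2019.

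[2] Tandra, R. and Sahai, A., "SNR walls for signal detection," *IEEE J. Selected Topics in Signal Processing*, 2008.

[3] Zeng, Y. and Liang, Y.-C., "Spectrum-sensing algorithms for cognitive radio based on statistical covariances," *IEEE Trans. Vehicular Technology*, 2009.

[4] Dawid, A. and Skene, A., "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, 1979.

[5] Parisi, F., Strino, F., Nadler, B. and Kluger, Y., "Ranking and combining multiple predictors without labeled data," *PNAS*, 2014.

[6] Bonald, T. and Combes, R., "A minimax optimal algorithm for crowdsourcing," *NeurIPS*, 2017.

[7] Liu, Y. and Liu, M., "An online learning approach to improving the quality of crowd-sourcing," *ACM SIGMETRICS*, 2015.

[8] Verma, A., Hanawal, M., Szepesvári, C. and Saligrama, V., "Online algorithm for unsupervised sensor selection," arXiv:1901.04676, 2019.

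[9] Pearson, K., "Contributions to the mathematical theory of evolution," *Phil. Trans. Royal Society A*, 1894.

[10] Wu, Y. and Yang, P., "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, 2020.

[11] Dwivedi, R., et al., "Sharp analysis of expectation-maximization for weakly identifiable models," *AISTATS*, 2020.

[12] Verzelen, N. and Arias-Castro, E., "Detection and feature selection in sparse mixture models," *Annals of Statistics*, 2017.

[13] Castro, R., Lugosi, G. and Savalle, P.-A., "Detection of correlations with adaptive sensing," *IEEE Trans. Information Theory*, 2014.

[14] Liu, C.-Y. and Bubeck, S., "Most correlated arms identification," *COLT*, 2014.

[15] Rácz, M. and Schiffer, B., "Finding a planted clique by adaptive probing," *ALEA*, 2020.

[16] Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R., "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

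[17] Bubeck, S., Wang, T. and Viswanathan, N., "Multiple identifications in multi-armed bandits," *ICML*, 2013.

[18] Zhuo, Z. and Nagarajan, V., "Near-optimal regret for semi-bandit learning of monotone stochastic problems," arXiv:2610.24446, 2026.

[19] Lattimore, T. and Hao, B., "Bandit phase retrieval," arXiv:2106.01660, 2021.

[20] Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K., "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Annals of Statistics*, 2024.

[21] Boucheron, S., Lugosi, G. and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
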